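\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage{cite}

\newcommand{\rev}{\mathcal{R}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf
Revenue Adequacy and Its Failure in Transient Gas Transport Networks
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Locational marginal pricing of natural gas is revenue adequate when pipeline flow is steady, because a feasible allocation stays feasible when all trades are curtailed in proportion. The markets proposed for coordinating pipelines with power grids operate within the day, however, and are cleared with transient flow equations. We show that the guarantee does not survive this change. Take any network, even a single pipe, with a metered junction to which no compressor or regulator is attached. For any pressure limits and all sufficiently short trading periods, there are strictly convex bids whose unique optimal schedule leaves the operator with a deficit. The cause is an asymmetry between filling and draining a pipe, which can amplify a small addition of stored gas into an arbitrarily high pressure. We prove that charging for the minimum pressure at its marginal cost always covers the deficit and the cost of compression, and that no smaller fixed fraction of this charge does. The charge is unnecessary when gas flows one way through pipes in series. One uncontrolled branch brings the deficit back, even for schedules that approach a smooth profile with one supplier and two consumers.
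\end{abstract}

\section{Introduction} \label{sec:intro}

The operator of a network market is revenue adequate if it collects at least as much from buyers as it owes to sellers. For linear models of power flow this follows from convexity, which also ensures that the surplus pays any simultaneously feasible set of financial transmission rights \cite{hogan} or storage rights \cite{munoz}. The guarantee for transmission rights can fail under AC power flow \cite{lesieutre}, although the surplus remains nonnegative as long as no lower voltage limit binds \cite{ndrio}.

Gas pipelines have appeared to be better behaved. Rudkevich and Zlotnik proved revenue adequacy for steady flow \cite{rudkevich}. Misra, Vuffray, Zlotnik, and Rudkevich then identified the geometric reason \cite{source}: it is enough that the set of feasible injections be star shaped about zero. Steady gas flow has this property on every network that admits a common pressure, even when the lower pressure limits bind.

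The main purpose of a gas market of this kind is to serve power plants whose demand changes by the hour. Such a market must price line pack, the gas stored in the pipes, and the intra-day auction of \cite{zlotnik} is therefore cleared with time-periodic partial differential equations. Other revenue results for gas concern approximate models. Dvorkin et al.\ treat a linearized steady-state model under conditions that include zero lower pressure limits \cite{dvorkin}. Zheng et al.\ state a guarantee, in the absence of compressors, for a discretized line pack model that is solved by conic approximation with prescribed flow directions \cite{zheng}. To our knowledge, the question has not been settled for the transient equations themselves.

In this paper we settle it in the negative and determine what can be guaranteed instead. Theorem~\ref{thm:failure} shows that star shapedness and revenue adequacy fail on every network that has a metered junction without a station. Indeed, curtailment by any given factor can make a feasible schedule infeasible, however far the upper pressure limit is raised. Theorem~\ref{thm:deficit} bounds the deficit by the marginal value of the lower pressure limit, and shows that this bound is sharp on each such network. Theorem~\ref{thm:series} recovers adequacy for one-way flow in series, along with full funding of financial rights when compression is free. Theorem~\ref{thm:branch} shows that the guarantee is lost at a branch, without any need for rapid transients.

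Section~\ref{sec:model} introduces the market and relates its revenue to the geometry of the feasible set. Section~\ref{sec:global} proves the general failure and the sharp bound. Section~\ref{sec:local} examines one-way flow, and Section~\ref{sec:conc} discusses consequences for market design.

\section{Transient Model and Revenue Criteria} \label{sec:model}

We combine the market of \cite{source} with the periodic pipe dynamics of \cite{zlotnik}. There are finitely many traded quantities, and the flow equations are not discretized.

\subsection{Intra-Day Gas Market Model}

A network consists of junctions $\mathcal N$, pipes $\mathcal E$, and a possibly empty set of stations $\mathcal C$. Each junction is an end of some pipe. A connected component of the graph of pipes is called a \emph{zone}. In units where pressure equals density, the pressure $\rho(z,t)$ and mass flow $\phi(z,t)$ in a pipe with cross section $A>0$ and resistance $\beta>0$ per unit length satisfy
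\begin{equation} \label{eq:pde}
A\rho_t+\phi_z=0, \qquad (\rho^2)_z=-\beta F(\phi),
\end{equation}
where $F(\phi)=\phi|\phi|$. Pressure is continuous across a junction $i$, with value $\rho_i$, and $u_i$ denotes the net flow from $i$ into its pipes. By a solution we mean a pair that satisfies \eqref{eq:pde} almost everywhere, with $\rho$ continuous, $\rho_t\in L^2$, $\rho_z\in L^\infty_tL^{3/2}_z$, and $\phi\in L^2_tH^1_z$ on each pipe.

The horizon $[0,T]$ is divided into $N$ equal periods. A \emph{schedule} $x$ lists the net injection rate at each metered junction in each period, and $x_i=0$ at other junctions. A station $(i,j)$ moves gas from $i$ to $j$ at a rate $y_{ij}$ that is also set for each period. It may compress or throttle, and its pressure ratio is $\alpha_{ij}=\rho_j/\rho_i$. It incurs cost at the rate $y_{ij}w_{ij}(\alpha_{ij})$, where $w_{ij}$ is continuous, nondecreasing, and zero on $(0,1]$. For limits $0<a<b$, the set $\s$ of feasible states $(x,y,\rho,\phi)$ is defined by \eqref{eq:pde} and
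\begin{subequations} \label{eq:feasible}
\begin{align}
& u_i=x_i+\textstyle\sum_{j}y_{ji}-\sum_j y_{ij}, \\
& \rho(\cdot,0)=\rho(\cdot,T), \qquad a\le\rho\le b, \\
& 0\le y_{ij}\le\overline y_{ij}, \qquad \alpha_{ij}\le\overline\alpha_{ij}, \\
& y_{ij}w_{ij}(\alpha_{ij})\le\overline w_{ij}.
\end{align}
\end{subequations}
Here $\overline\alpha_{ij}>1$, and $\overline y_{ij},\overline w_{ij}\ge0$ are finite. We call $a$ the \emph{floor}. Since the limits are the same everywhere, the common pressure required in \cite{source} exists.

Let $W=\sum_{\mathcal C}\int_0^Ty_{ij}w_{ij}(\alpha_{ij})\,dt$ be the cost of compression. Let $\Omega(x,a)$ be its least value over feasible states with schedule $x$, with $\Omega=\infty$ if there are none. Given a bid cost $c$, nomination limits $\underline q,\overline q$, and fixed withdrawals $d$, the market solves
\begin{equation} \label{eq:market}
J(d,a)=\min_{\underline q\le q\le\overline q}\ c(q)+\Omega(q-d,a).
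\end{equation}
A vector $\lambda$ is a \emph{marginal price} if
\begin{equation} \label{eq:price}
J(d',a)\ge J(d,a)+\lambda^T(d'-d)-o(|d'-d|).
\end{equation}
A marginal price pair $(\lambda,\mu)$ is defined in the same way with both $d$ and $a$ varied, so that $\mu$ is the marginal cost of the floor. Where $J$ is differentiable, these prices are its partial derivatives. At an optimal schedule $x=q-d$, the revenue of the operator is
\begin{equation}
\rev=-\lambda^Tx .
\end{equation}

\subsection{Properties of the Flow Equations}

To construct solutions before their range is known, we fix a compact interval $I\subset(0,\infty)$ and replace $\rho^2$ in \eqref{eq:pde} by $\pi=P(\rho)$. The function $P$ is the square on $I$ and is continued by its tangent lines outside $I$. Solutions of these \emph{extended} equations with values in $I$ are exactly the solutions of \eqref{eq:pde} with values in $I$.

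The next two lemmas concern the extended equations. They use standard methods \cite{alt,otto}, and related results for gas flow and metric graphs appear in \cite{monotone,egger,mazon}. We prove the forms needed here.

\begin{lemma}[Comparison] \label{lem:compare}
Let $D$ be a finite union of pipe segments. Suppose that $(\rho,\phi)$ and $(\tilde\rho,\tilde\phi)$ have the regularity of solutions, obey the friction law, and satisfy $A\rho_t+\phi_z\le A\tilde\rho_t+\tilde\phi_z$ on $D$. Let $u_i,\tilde u_i$ be the flows entering $D$ at its junctions and end points. Then
\begin{equation*}
\Big[\int_D A(\rho-\tilde\rho)_+\Big]_{t_0}^{t_1}\le\sum_i\int_{t_0}^{t_1}(u_i-\tilde u_i)_+\mathbf 1_{\{\rho_i>\tilde\rho_i\}}\,dt .
\end{equation*}
\end{lemma}
\begin{proof}
Multiply the inequality by $\min\{1,(\pi-\tilde\pi)_+/\delta\}$ and integrate by parts. The interior flow term can be dropped because $(\phi-\tilde\phi)(\pi-\tilde\pi)_z\le0$. Now let $\delta\to0$.
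\end{proof}

Taking one pair to be constant gives the \emph{maximum principle}. A constant that bounds $\rho$ from above initially, and wherever gas enters, bounds it everywhere. The analogous statement holds from below.

In a zone, let $\bar\rho(t)$ be the mean pressure by volume, and put
\begin{equation*}
E(t)=\tfrac23\int\beta^{-1/2}|\pi_z|^{3/2}\,dz=\tfrac23\int\beta|\phi|^3\,dz .
\end{equation*}

\begin{lemma} \label{lem:flow}
Let the injections $u$ into a zone be step functions of time.

(a) Each initial state in $W^{1,3/2}$ determines a unique solution. This also holds if some junctions are held at their initial pressure instead of having $u_i$ prescribed. In the uniform norm, $\rho$ depends continuously on the initial state and on the values and switching times of $u$.

(b) If $u=0$, the pressure becomes uniform within time $C\|\rho(\cdot,0)-\bar\rho\|_2^{1/2}$.

(c) If $\int_0^T\sum_iu_i\,dt=0$, there is a periodic solution with any given $\bar\rho(0)$. In every periodic solution $\phi$ is bounded, and the extreme pressures of a pipe over the horizon occur at its ends.

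(d) Periodic solutions satisfy $\sup E+\iint A\rho_t^2\le C$. The constant depends only on $P$, $T$, $|\mathcal N|$, and upper bounds for $\int\beta$, $|\bar\rho|$, $|u|$, and the total variation of $u$. For a fixed network and fixed periods, every sequence of periodic solutions with bounded $u$ and $\bar\rho$ has a subsequence whose pressures converge uniformly to those of a periodic solution.
\end{lemma}
\begin{proof}
On the zone or on any one pipe, H\"older's inequality gives
\begin{equation} \label{eq:osc}
\operatorname{osc}\pi\le\big(\textstyle\int\beta\big)^{1/3}(3E/2)^{2/3}.
\end{equation}
Hence $|\pi|\le C(1+E^{2/3})$ if $\bar\rho$ is bounded or some pressure is held. While $u$ is constant, set $\Phi(\pi)=E-\sum_iu_i\pi_i$, with $\Phi=\infty$ if $\pi\notin W^{1,3/2}$ or a held pressure is violated. This functional is convex and lower semicontinuous on $L^2$. The flow equations and junction conditions are equivalent to $-A\rho_t\in\partial\Phi(\pi)$.

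An implicit Euler step of size $\tau$ for this inclusion minimizes a strictly convex coercive functional of $\pi$. It respects the mass balance, and by convexity
\begin{equation*}
\Phi(\pi^k)+(C\tau)^{-1}\|\pi^k-\pi^{k-1}\|_2^2\le\Phi(\pi^{k-1}).
\end{equation*}
The interpolants are therefore bounded in $L^\infty_tW^{1,3/2}_z\cap H^1_tL^2_z$, which embeds compactly in the continuous functions. Along a subsequence $\rho$ converges uniformly and $\rho_t$ weakly, so the inequality defining $\partial\Phi$ passes to the limit. This proves existence, and Lemma~\ref{lem:compare} gives uniqueness.

We next use the chain rule of \cite[Lemme 3.3]{brezis}: if $\pi\in H^1_tL^2_z$ and $g\in L^2$ satisfies $g(t)\in\partial\Phi(\pi(t))$ almost everywhere, then $\Phi(\pi)$ is absolutely continuous with derivative $\int g\pi_t$. Between switching times this derivative is $-\int AP'(\rho)\rho_t^2$. Choose $C_0$ with $\Phi+C_0\ge1+E/2$. A jump $\Delta u$ multiplies $\Phi+C_0$ by at most $1+C|\Delta u|$. Thus, for $t'\le t\le t'+T$,
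\begin{equation} \label{eq:energy}
E(t)+\int_{t'}^t\!\!\int A\rho_t^2\le C\,(1+E(t')).
\end{equation}
The compactness argument above and uniqueness now give continuous dependence, which completes (a).

Let $H=\int A\int_{\bar\rho}^{\rho}(P(r)-P(\bar\rho))\,dr\,dz$. This is comparable to $\|\rho-\bar\rho\|_2^2$, so $H\le CE^{4/3}$. By \eqref{eq:osc},
\begin{equation} \label{eq:H}
H'=-\tfrac32E+\textstyle\sum_iu_i(\pi_i-P(\bar\rho))\le C-E .
\end{equation}
If $u=0$, then $H'\le-H^{3/4}/C$, which proves (b).

In general, \eqref{eq:H} shows that a bound $H\le H_0$ is preserved when $H_0$ is large, and that then $\int_0^TE\le H_0+CT$. By \eqref{eq:energy}, $\|\rho_z(\cdot,T)\|_{3/2}\le C_1$ regardless of $E(0)$. The states with the given mean, $H\le H_0$, and $\|\rho_z\|_{3/2}\le C_1$ form a compact convex subset of $L^1$. The time-$T$ map sends this set into itself and is continuous by Lemma~\ref{lem:compare}. Schauder's theorem gives a periodic solution.

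For any periodic solution, \eqref{eq:H} gives $\int_0^TE\le CT$. With \eqref{eq:energy} and compactness, this proves (d). Apply Lemma~\ref{lem:compare} to $\rho$ and its time shifts, starting from a time at which $\rho$ is differentiable in $L^2$. This bounds $\int A|\rho_t|=\int|\phi_z|$ uniformly in time, and since $E$ is bounded, so is $\phi$. Finally, suppose that $\pi\le k$ at both ends of a pipe at all times. Multiplying the mass balance by $(\pi-k)_+$ and integrating over the horizon gives $\iint_{\{\pi>k\}}|\pi_z|^{3/2}=0$, so $\pi\le k$ in the pipe. Minima are treated in the same way.
\end{proof}

By part (d), $\Omega$ is lower semicontinuous and is attained wherever it is finite.

\subsection{Revenue Adequacy}

The following property is the basis of the steady-state result in \cite{source}.

\begin{condition} \label{con:gss}
The feasible schedules are \emph{globally star shaped} if $sx$ is feasible for every feasible $x$ and every $s\in[0,1]$.
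\end{condition}

We use a local form of the argument of \cite{source} that also accounts for compression costs and for a second schedule $x'$.

\begin{lemma} \label{lem:direct}
Let $x$ be optimal, with compression cost $W$. If $\Omega(x+\eps(x'-x),a)\le(1-\eps)W$ for all small $\eps>0$, then every marginal price satisfies $\rev\ge W-\lambda^Tx'$.
\end{lemma}
\begin{proof}
Keeping $q$ fixed shows that $J(d-\eps(x'-x),a)\le J(d,a)-\eps W$. Compare with \eqref{eq:price} and let $\eps\to0$.
\end{proof}

Our counterexamples will not rely on unusual bids or ambiguous prices. Call a market \emph{regular} if it has the following properties:
\begin{itemize}
\item $d=0$, and $c$ is a sum of strictly convex quadratics of the individual trades;
\item the optimal schedule is unique and lies strictly inside the nomination limits;
\item $J$ is differentiable in $d$ at $d=0$, with gradient $\lambda=\nabla c(q)>0$.
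\end{itemize}
In a regular market, $\lambda$ is the only price vector at which the participants would choose the optimal schedule. The next lemma adapts the classical nearest-point argument for star shaped sets \cite{kras}.

\begin{lemma} \label{lem:converse}
Suppose that $\Omega(x^\circ,a)=0$ and $s\in(0,1)$.

(a) If $\Omega(sx^\circ,a)=\infty$, some regular market has $\rev<0$. Its optimal schedule can be taken arbitrarily close to the segment from $sx^\circ$ to $x^\circ$.

(b) If $\theta\in[0,1)$ and $\Omega(sx^\circ,s^\theta a)=\infty$, some regular market has a marginal price pair with $\rev+\theta a'\mu<0$. Its floor $a'$ can be taken arbitrarily close to the interval $[s^\theta a,a]$.
\end{lemma}
\begin{proof}
For (b), let $x^t=e^{-t}x^\circ$ and $l^t=\log a-\theta t$. Fix $M>0$ and put
\begin{equation*}
\psi(t)=\min_{x,l}\ \Omega(x,e^l)+\tfrac12|x-x^t|^2+\tfrac M2(l-l^t)^2 .
\end{equation*}
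This function is locally Lipschitz, with $\psi(0)=0$ and $\psi(\log(1/s))>0$. Hence $\psi'(t)>0$ at some intermediate $t$. By choosing $t$ before $\psi$ first reaches a small positive level, we can make $\psi(t)$ arbitrarily small. A minimizer $(x,l)$ is then close to $(x^t,l^t)$.

Set $\lambda^\circ=x-x^t$ and $m=M(l^t-l)$. With $(x,l)$ held fixed, the minimized expression touches $\psi$ from above at $t$. So $0<\psi'(t)=(\lambda^\circ)^Tx^t-\theta m$, and
\begin{equation} \label{eq:negative}
-(\lambda^\circ)^Tx+\theta m<-|\lambda^\circ|^2\le0 .
\end{equation}
The entries of every feasible schedule sum to zero. We may therefore add a constant to $\lambda^\circ$ to get a vector $\lambda>0$ that has the same product with every feasible schedule.

Take $c(q)=\lambda^Tq+|q-x|^2$, floor $a'=e^l$, and any nomination box with $x$ in its interior. Minimality of $(x,l)$ gives, for all $v$, $d$, and $\delta$,
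\begin{multline*}
c(x+v+d)+\Omega(x+v,e^{l+\delta})\ge c(x)+\Omega(x,a')\\
+\lambda^Td+m\delta+|v+d|^2-\tfrac12|v|^2-\tfrac M2\delta^2 .
\end{multline*}
For $d=0$ and $\delta=0$, this shows that $x$ is the unique optimum. Since $|v+d|^2-\frac12|v|^2\ge-|d|^2$, it also shows that $(\lambda,m/a')$ is a marginal price pair. The choice $q=x+d$ gives $J(d,a')\le J(0,a')+\lambda^Td+|d|^2$ for small $d$, so $J$ is differentiable in $d$. Now \eqref{eq:negative} proves (b). For (a), repeat the argument with $\theta=0$ and $l$ fixed at $\log a$.
\end{proof}

\section{Failure of the Global Property for Transient Flow} \label{sec:global}

Multiplying a solution of \eqref{eq:pde} by $s$ gives another solution. A schedule that is feasible with limits $[a,b]$ can therefore be curtailed if the limits are changed to $[sa,sb]$. We show that in general the floor must fall by this full amount. The only requirement on the network is the following.

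\begin{assumption} \label{as:junction}
There is a metered junction $v$ to which no station is attached.
\end{assumption}

\subsection{Filling and Draining a Pipe}

Consider a half-line with $A=\beta=1$, initially at pressure $r_0$, whose end is suddenly brought to pressure $r_1$. The key fact is that filling requires more flow than draining between the same two pressures.

\begin{lemma} \label{lem:profile}
For positive $r_0\ne r_1$, \eqref{eq:pde} has a solution $\rho=f(z/t^{2/3})$ for $z\ge0$ and $t>0$, with $f$ monotone, $f(0)=r_1$, $f(\infty)=r_0$, and
\begin{equation*}
\phi(0,t)=K(r_0,r_1)\,t^{-1/3}.
\end{equation*}
The function $K$ has the sign of $r_1-r_0$ and is homogeneous of degree one. It is continuous if we set $K(r,r)=0$, and $|K|$ does not decrease when both arguments are raised by the same amount. Moreover,
\begin{equation} \label{eq:asym}
\gamma(\kappa):=\frac{|K(\kappa,1)|}{K(1,\kappa)}<1\quad\text{for all }\kappa>1,
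\end{equation}
and $\gamma(\kappa)\to1$ as $\kappa\to1$.
\end{lemma}
\begin{proof}
For a continuous function $Q>0$ on $[0,1]$, we seek $g>0$ on $(0,1]$ with
\begin{equation} \label{eq:bvp}
g''=-Q/g^2,\qquad g(0)=0,\qquad g'(1)=0 .
\end{equation}
Extend $Q$ by $Q(0)$ to the left, and integrate backward from $g(1)=k$, $g'(1)=0$. By strict concavity, $g$ vanishes at a finite point that depends continuously on $k$. This point tends to $1$ as $k\to0$ and to $-\infty$ as $k\to\infty$, so \eqref{eq:bvp} has a solution.

If $Q_1\le Q_2$, then $g_1\le g_2$. Otherwise $g_1-g_2$ would have zero first derivative and positive second derivative at a positive maximum. Thus $Y[Q]=g(1)$ is well defined and monotone. It also satisfies $Y[CQ]=C^{1/3}Y[Q]$, so it is continuous in the uniform norm.

Let $\Delta=r_1-r_0$ and $Q(\zeta)=\frac43\Delta^2(r_0+\Delta\zeta)$. Define $f$ parametrically by
\begin{equation*}
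\eta=\frac{3g'(\zeta)}{2|\Delta|},\qquad f(\eta)=r_0+\Delta\zeta .
\end{equation*}
Since $g'^2\ge2(\min Q)(1/g-1/k)$, the variable $\eta$ increases from $0$ to $\infty$ as $\zeta$ decreases from $1$ to $0$. For $G(\eta)=\operatorname{sign}(\Delta)g(\zeta)$, equation \eqref{eq:bvp} gives $(f^2)'=-F(G)$ and $G'=\frac23\eta f'$. These are the equations \eqref{eq:pde} for $\rho=f(\eta)$ and $\phi=t^{-1/3}G(\eta)$, where $\eta=z/t^{2/3}$. Hence $K=\operatorname{sign}(\Delta)Y[Q]$, and every assertion except \eqref{eq:asym} follows from the properties of $Y$.

To prove \eqref{eq:asym}, observe that
\begin{equation*}
\Big(\frac{g'^2}{2Q}-\frac1g\Big)'=-\frac{Q'g'^2}{2Q^2}.
\end{equation*}
If $Q$ is strictly increasing, this gives $g'>\sqrt{2Q(1/g-1/k)}$ on $(0,1)$. Separating variables, we obtain
\begin{equation*}
k^{3/2}\int_0^1\frac{dt}{\sqrt{1/t-1}}>\int_0^1\sqrt{2Q}\,d\zeta .
\end{equation*}
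If $Q$ is strictly decreasing, the inequality is reversed. Exchanging $r_0$ and $r_1$ reflects $Q$ and leaves the right side unchanged, which proves \eqref{eq:asym}.
\end{proof}

These solutions fit together at the junction $v$. On each pipe, measure $z$ from $v$ and set
\begin{equation} \label{eq:star}
\rho^*=f\big((A^2\beta)^{1/3}z/(t-t_0)^{2/3}\big).
\end{equation}
This solves \eqref{eq:pde} with injection $\sigma K(r_0,r_1)(t-t_0)^{-1/3}$ at $v$, where $\sigma$ is the sum of $(A/\beta)^{1/3}$ over the pipe ends at $v$.

We approximate this injection by steps. Let $\omega$ be a step function with $0\le\omega(t)\le t^{-1/3}$ on $(0,1]$, and let $e_\omega=\int_0^1(t^{-1/3}-\omega)\,dt$. A \emph{pulse} of strength $k$ and duration $\tau$ is the injection
\begin{equation*}
u_v(t)=\sigma k\,\tau^{-1/3}\omega\big((t-t_0)/\tau\big),\quad t_0<t\le t_0+\tau .
\end{equation*}
The effect of a short pulse is governed by the pressure at $v$ alone.

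\begin{lemma} \label{lem:pulse}
Let $r_0<r'<r_1$ lie in $I$. Let a solution of the extended equations, defined near $v$ up to time $t_0$, be continued by a pulse of strength $k$. If $\tau$ and $e_\omega$ are small enough, the following hold.

(a) If $\rho_v(t_0)<r_0$ and $0<k\le K(r_0,r_1)$, then $\rho_v\le r_1$ for as long as $\rho$ stays in $I$.

(b) If $\rho_v(t_0)>r_0$, $k\ge K(r_0,r_1)$, and $\rho$ stays in $I$, then $\rho_v\ge r'$ at some time in $[t_0,t_0+\tau]$.

For $r_0>r'>r_1$, both statements hold with all inequalities reversed.
\end{lemma}
\begin{proof}
Let $p=\rho_v(t_0)$ and fix a small $\delta>0$. Choose $\ell$ so that $|\rho(\cdot,t_0)-p|\le\delta$ within distance $2\ell$ of $v$. On each segment $0\le z\le2\ell$, consider
\begin{equation*}
\pi^\pm=P(p\pm\delta)\pm C_1|z-\ell|^3\pm C_2(t-t_0).
\end{equation*}
For large $C_1$, these functions enclose $P(I)$ at both ends of the segment. Their flows are $\mp(3C_1/\beta)^{1/2}(z-\ell)$, so for large $C_2$ they are a supersolution and a subsolution. By Lemma~\ref{lem:compare}, while $\rho$ stays in $I$ we have $|\rho-p|\le2\delta$ at $z=\ell$, for a length of time that does not depend on the pulse. Let $D_\ell$ consist of the points within distance $\ell$ of $v$. Since $\rho^*\to r_0$ in $L^1$ as $t\downarrow t_0$, Lemma~\ref{lem:compare} applies to $\rho$ and $\rho^*$ on $D_\ell$ from time $t_0$.

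For (a), take $2\delta<r_0-p$. Then $\rho\le\rho^*$ initially and at the outer ends, and the injections are ordered in the same way. Hence $\rho\le\rho^*\le r_1$.

For (b), take $2\delta<\min\{p-r_0,r_1-r'\}$, and suppose that $\rho_v<r'$ throughout. The maximum principle gives $\rho\le r'+2\delta$ on $D_\ell$. For small $\tau$ we have $\rho^*\le\rho$ initially and at the outer ends. At time $t_0+\tau$, therefore,
\begin{equation*}
\int_{D_\ell}\!A(\rho^*-r'-2\delta)_+\le\int_{D_\ell}\!A(\rho^*-\rho)_+\le\sigma k\,e_\omega\tau^{2/3}.
\end{equation*}
By \eqref{eq:star}, the left side is a fixed positive multiple of $\tau^{2/3}$ for small $\tau$. This is a contradiction when $e_\omega$ is small. The same proof applies with the inequalities reversed.
\end{proof}

\subsection{Amplification of Line Pack}

We apply the same pulses to two solutions with different line pack. Each cycle fills and then drains, and returns the lower solution to its starting pressure at $v$. The higher solution undergoes a smaller relative swing and so experiences less of the asymmetry \eqref{eq:asym}. The drain is too weak to bring it back, and its pressure rises from cycle to cycle.

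\begin{theorem}[Failure of Revenue Adequacy] \label{thm:failure}
Suppose that Assumption~\ref{as:junction} holds. Let $s\in(0,1)$ and $sa<a'<b'<\infty$. For all sufficiently large $N$, there is a schedule $x^\circ$ such that

(a) $x^\circ$ is feasible with limits $[a,b]$, by a state that begins and ends at rest and leaves all stations idle;

(b) $sx^\circ$ is not feasible with limits $[a',b']$, for any initial state and any operation of the stations, even if periodicity is dropped.

In particular, for all sufficiently large $N$, Condition~\ref{con:gss} fails and some regular market has $\rev<0$.
\end{theorem}
\begin{proof}
Put $\tilde r_0=a'/s$, $B=b'/s$, and $I=[a,3B]$. Choose $a<r<\overline r<\min\{b,\tilde r_0\}$ with $\overline r/r$ smaller than $2$ and than every $\overline\alpha_{ij}$. For a step injection $u$ at $v$, consider two solutions of the extended equations. The \emph{low} solution $\rho$ is defined on the zone of $v$ and starts at the uniform pressure $r$. The \emph{high} solution $\tilde\rho$ is defined on a fixed small neighborhood $D$ of $v$. It starts at $\tilde r_0$ and is held at $\tilde r_0$ at the outer ends of $D$.

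Fix $\eps>0$. Call $u$ \emph{safe} on $[0,t_0]$ if $t_0<\eps$, $\int|u|<\eps$, and $r\le\rho\le\overline r$ up to time $t_0$. For safe $u$, Lemma~\ref{lem:compare} gives $\tilde\rho\ge\rho$ on $D$. We claim that some safe $u$ makes $\tilde\rho$ exceed $B$.

\emph{Step 1: Choice of a cycle.} Suppose that the claim is false, so both solutions stay in $[r,B]$ under every safe injection. Let $\tilde r$ be the supremum of $\tilde\rho_v(t_0)$ over safe injections with $\rho_v(t_0)=r$. The case $t_0=0$ shows that $r<\tilde r_0\le\tilde r\le B$.

Set $\gamma(1)=1$, fix $\kappa_0\in(1,\overline r/r)$, and let $\kappa$ be the smallest minimizer of $\gamma$ on $[1,\kappa_0]$. By \eqref{eq:asym}, $\kappa>1$. Put $k_+=K(r,\kappa r)$. Since $K(\tilde r,\kappa\tilde r)>k_+$, there is $\kappa'\in(1,\kappa)$ with $K(\tilde r,\kappa'\tilde r)=k_+$. By homogeneity and the choice of $\kappa$,
\begin{equation*}
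|K(\kappa r,r)|=\gamma(\kappa)k_+<\gamma(\kappa')k_+=|K(\kappa'\tilde r,\tilde r)| .
\end{equation*}
Choose $k_-$ strictly between these numbers. Then choose $\delta>0$ so small that $r-\delta\ge a$, $\kappa r+\delta\le\overline r$, $\tilde r+\delta<\kappa'\tilde r-3\delta$, and
\begin{equation} \label{eq:drain}
|K(\kappa r+2\delta,r-\delta)|\le k_-\le|K(\kappa'\tilde r-3\delta,\tilde r+\delta)| .
\end{equation}
Monotonicity under a common shift also gives
\begin{equation} \label{eq:fill}
K(\tilde r-\delta,\kappa'\tilde r-\delta)\le k_+\le K(r+\delta,\kappa r+\delta).
\end{equation}

\emph{Step 2: One more cycle.} Take a safe injection with $\rho_v(t_0)=r$ and $\tilde\rho_v(t_0)>\tilde r-\delta$. We append two pulses. Each is chosen to satisfy Lemma~\ref{lem:pulse} for both solutions and to keep the total time and $\int|u|$ below $\eps$.

The first pulse has strength $k_+$. By \eqref{eq:fill} and Lemma~\ref{lem:pulse}(a), $\rho_v\le\kappa r+\delta$ while $\rho$ stays in $I$. The maximum principle then confines $\rho$ to $[r,\overline r]$, which lies in the interior of $I$. So the whole pulse is safe. By \eqref{eq:fill} and Lemma~\ref{lem:pulse}(b), there is a time at which $\tilde\rho_v\ge\kappa'\tilde r-2\delta$. We stop the pulse at that time.

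The second pulse has strength $-k_-$. By the maximum principle, it is safe until $\rho_v$ first equals $r$. By \eqref{eq:drain} and the reversed form of Lemma~\ref{lem:pulse}(b), with $r'=r$, this happens during the pulse, and we stop there. By \eqref{eq:drain} and the reversed form of Lemma~\ref{lem:pulse}(a), we then have $\tilde\rho_v\ge\tilde r+\delta$. This contradicts the definition of $\tilde r$ and proves the claim.

\emph{Step 3: Return to rest.} Take $\eps$ small, and let $u$ be a safe injection under which $\tilde\rho$ exceeds $B$. Extend it by zero, and round its switching times to multiples of $T/N$. By Lemma~\ref{lem:flow}(a), for large $N$ the high solution still exceeds $B$ and the low solution stays within $\eps$ of $[r,\overline r]$.

Lemma~\ref{lem:compare} gives $\|\rho-r\|_1=O(\eps)$. By Lemma~\ref{lem:flow}(b), the low solution is therefore uniform before time $T/4$, at a level $r+O(\eps)$. Cancel the net injected mass at a constant rate $O(\eps)$ during the periods contained in $[T/2,3T/4]$. By Lemma~\ref{lem:flow}(a), the pressure stays as close to $r$ as we wish if $\eps$ is small. By Lemma~\ref{lem:flow}(b), it equals $r$ at time $T$. Let $x^\circ$ be this schedule. With the other zones at rest at pressure $r$ and all stations idle, the constraints \eqref{eq:feasible} hold. This proves (a).

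If $sx^\circ$ could be served with pressures in $[a',b']$, division by $s$ would give a solution on $D$ with injection $x^\circ$ at $v$ and pressures in $[\tilde r_0,B]$. By Lemma~\ref{lem:compare} it would lie above $\tilde\rho$, which exceeds $B$. This proves (b). The last assertion follows from the case $[a',b']=[a,b]$ and Lemma~\ref{lem:converse}(a).
\end{proof}

\subsection{A Sharp Bound on the Deficit}

The floor is a service to the users of the pipeline, and its value at marginal cost is $a\mu$. Part (a) below carries over the scaling argument used for AC power flow in \cite{ndrio,source}. Part (b) shows that for transient gas flow nothing better holds, whereas in steady state the charge can be dropped altogether.

\begin{theorem} \label{thm:deficit}
(a) On every network and for all bids, every marginal price pair satisfies
\begin{equation} \label{eq:bound}
\rev+a\mu\ge W .
\end{equation}

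(b) Suppose that Assumption~\ref{as:junction} holds, and fix $\theta\in[0,1)$ and a neighborhood of $a$. For all sufficiently large $N$, some regular market with floor $a'$ in this neighborhood has a marginal price pair with $\rev+\theta a'\mu<0$.
\end{theorem}
\begin{proof}
Multiply an optimal state $(x,y,\rho,\phi)$ by $s<1$. The ratios $\alpha_{ij}$ do not change, so the new state is feasible with floor $sa$ and has compression cost $sW$. Keeping $q$ fixed gives
\begin{equation*}
J(d+(1-s)x,sa)\le J(d,a)-(1-s)W .
\end{equation*}
Letting $s\to1$ yields $\lambda^Tx-a\mu\le-W$, which is \eqref{eq:bound}.

For (b), take $s$ close to $1$. Since $s^\theta a>sa$, Theorem~\ref{thm:failure} gives $x^\circ$ with $\Omega(x^\circ,a)=0$ and $\Omega(sx^\circ,s^\theta a)=\infty$. Now apply Lemma~\ref{lem:converse}(b).
\end{proof}

\section{Local Property for One-Way Flow} \label{sec:local}

The schedules in Theorem~\ref{thm:failure} alternate between injection and withdrawal on ever shorter time scales. We now turn to ordinary operation, in which gas moves from suppliers toward consumers. The outcome depends on whether the flow divides.

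\subsection{Pipes in Series}

\begin{condition} \label{con:series}
A state has \emph{one-way series flow} if every zone is a path, oriented from an inlet to an outlet, on which $\phi$ is bounded below by a positive constant. In addition, every station either leads from an outlet to an inlet or has $\alpha_{ij}<1$ at all times.
\end{condition}

Trades may take place anywhere along each path, and their variation in time is not required to be small. The network may contain branches and loops through its stations.

The proof of adequacy compares cumulative masses instead of pressures, in the spirit of the shifting comparison for the porous medium equation \cite{vazquez}. On a path, let $\xi\in[0,V]$ denote the pipe volume measured from the inlet.

\begin{lemma} \label{lem:mass}
Let $(\rho,\phi)$ be a periodic solution of the extended equations on a path. Let $(\hat\rho,\hat\phi)$ be a periodic pair of the same regularity that conserves mass, with the same injections and the same total mass. Suppose that $\hat\phi$ is bounded and
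\begin{equation} \label{eq:relaxed}
-P(\hat\rho)_z\ge\beta F(\hat\phi).
\end{equation}
Then $n(\xi,t):=\int_0^\xi(\rho-\hat\rho)\,d\xi'\le0$. In particular, $\rho\le\hat\rho$ at the inlet and $\rho\ge\hat\rho$ at the outlet.
\end{lemma}
\begin{proof}
We have $n=0$ at both ends, and $n_t=\hat\phi-\phi$ because the injections cancel. Since $1/P'$ is Lipschitz and $\hat\phi$ is bounded, \eqref{eq:relaxed} gives
\begin{equation} \label{eq:nxx}
n_{\xi\xi}\ge\frac{\beta\,(F(\hat\phi)-F(\phi))}{AP'(\rho)}-C|n_\xi| .
\end{equation}
Suppose that $n$ is positive somewhere. Fix $M>C$ and $\delta>0$ with $\delta e^{MV}<\max n$. Put $\tilde n=n+\delta e^{M\xi}$ and $m(t)=\max_\xi\tilde n(\xi,t)$. Since $n\in H^1_tH^1_\xi$, the function $m$ is absolutely continuous. For almost every $t$, we have $m'(t)=n_t(\xi_*,t)$ at every maximizer $\xi_*$.

Take such a $t$ with $m(t)>\delta e^{MV}$. Then $\xi_*$ is interior, so $n_\xi=-\delta Me^{M\xi_*}$ there. Suppose that $n_t(\xi_*,t)\ge0$. Then both one-sided limits of $F(\hat\phi)-F(\phi)$ at $\xi_*$ are nonnegative. By \eqref{eq:nxx}, almost everywhere near $\xi_*$,
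\begin{equation*}
\tilde n_{\xi\xi}\ge\delta M(M-C)e^{M\xi_*}-o(1)>0 .
\end{equation*}
So $\tilde n$ is strictly convex near its maximizer, which is impossible. Hence $m'<0$ almost everywhere on the set where $m>\delta e^{MV}$. This cannot hold around a maximum of the periodic function $m$, so $n\le0$. The last assertion follows from the sign of $n_\xi$ at the two ends.
\end{proof}

A portfolio of financial rights is a schedule $x'$ whose holder receives $-\lambda^Tx'$. It can represent both transport between junctions and storage between periods.

\begin{theorem} \label{thm:series}
If an optimal state satisfies Condition~\ref{con:series}, then every marginal price satisfies $\rev\ge W$.

Suppose in addition that there are no stations, or that all $w_{ij}$ vanish. Then $\rev\ge-\lambda^Tx'$ for every feasible state $(x',y',\rho',\phi')$ with $\phi'\ge0$ in the same orientation.
\end{theorem}
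\begin{proof}
Let $(x,y,\rho,\phi)$ be the optimal state, and take $I=[a,b]$. For the first assertion, let the primed state be at rest at pressure $a$, with $x'=0$ and $y'=0$. In either case, let hats denote the combination of the two states with weights $1-\eps$ and $\eps$.

For nonnegative flow, the friction law reads $-2\rho_z=\beta\phi^2/\rho$. The right side is convex in $(\rho,\phi)$, so $(\hat\rho,\hat\phi)$ satisfies \eqref{eq:relaxed}. This inequality is a transient counterpart of the conic relaxations used in steady state \cite{singh}. By Lemma~\ref{lem:flow}(c), $\hat\phi$ is bounded, and each zone has a periodic solution $\rho^\eps$ with the injections and total mass of the hatted state.

By Lemma~\ref{lem:flow}(d), any sequence $\eps\to0$ has a subsequence along which $\rho^\eps$ converges uniformly to a periodic solution. This limit has the injections and total mass of $\rho$. Applying Lemma~\ref{lem:mass} in both directions shows that it equals $\rho$. Thus $\rho^\eps\to\rho$ uniformly.

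We check that $(\hat x,\hat y,\rho^\eps,\phi^\eps)$ is feasible for small $\eps$. By Lemma~\ref{lem:mass}, $\rho^\eps\le\hat\rho\le b$ at each inlet and $\rho^\eps\ge\hat\rho\ge a$ at each outlet. Under Condition~\ref{con:series}, $\rho$ falls by at least a fixed amount along every pipe. All other pressure limits at junctions are therefore slack for $\rho$, and they hold for $\rho^\eps$. Lemma~\ref{lem:flow}(c) extends the limits to the interiors of the pipes.

A station with $\alpha_{ij}<1$ at all times keeps this property. For a station that leads from an outlet to an inlet,
\begin{equation*}
\alpha^\eps_{ij}\le\hat\rho_j/\hat\rho_i\le\max\{\alpha_{ij},\alpha'_{ij}\}\le\overline\alpha_{ij}.
\end{equation*}
If the primed state is at rest, then $\alpha'_{ij}=1$, so $w_{ij}(\alpha_{ij}^\eps)\le w_{ij}(\alpha_{ij})$. Since $\hat y=(1-\eps)y$, the remaining constraints hold and the compression cost is at most $(1-\eps)W$. If all $w_{ij}$ vanish, both facts are immediate for any primed state. Lemma~\ref{lem:direct} now gives both assertions.
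\end{proof}

\subsection{One Supplier and Two Branches}

Suppose now that a supplier at junction $0$ feeds consumers at junctions $1$ and $2$ on either side of it, with no station to control the division of the flow. A deficit can then arise at schedules that approach a fixed smooth profile.

\begin{theorem} \label{thm:branch}
For any $0<a<b$ and $T$, there is a sequence of networks, each a path of five pipes without stations, and a sequence of regular markets on them with $\rev<0$. Each market has three metered junctions. The optimal injections and pressures at these junctions converge uniformly to smooth periodic functions that satisfy, at all times,
\begin{equation} \label{eq:roles}
x_0>0,\quad x_1<0,\quad x_2<0,\quad \rho_0>\max\{\rho_1,\rho_2\}.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: Three tanks.} Take $I=[a,b]$. Consider tanks with volumes $(V_0,V_1,V_2)=(\nu,1,2)$ and links with conductances $(\Lambda_1,\Lambda_2)=(\Lambda,1)$, governed by
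\begin{equation} \label{eq:tanks}
\begin{aligned}
&V_0\dot\rho_0=x_0-\phi_1-\phi_2,\qquad V_j\dot\rho_j=x_j+\phi_j,\\
&\phi_j=\Lambda_jF^{-1}\big(P(\rho_0)-P(\rho_j)\big),\qquad j=1,2 .
\end{aligned}
\end{equation}
Multiplying all volumes by a constant rescales time, so we may choose the period freely. Any smooth periodic $\rho$ with $\rho_0>\max\{\rho_1,\rho_2\}$ determines a smooth $x$.

The difference between such a $\rho$ and another periodic solution with the same $x$ solves a linear system, whose coefficients are given by difference quotients of $F^{-1}$ and $P$. This system conserves mass and has positive continuous coupling coefficients along both links. Its period matrix is therefore positive, with Perron eigenvalue $1$. So the difference is either zero or of one strict sign in all components at all times. It follows that $\rho$ is the only periodic solution with its total mass. If $\rho$ takes values in $[a,b]$ and attains both limits, it is also the only one with values in $[a,b]$.

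For the same reason, the linearization of \eqref{eq:tanks} at such a $\rho$ has a unique periodic solution $h$ with $\sum_iV_ih_i=2$, and $h>0$. It describes how added line pack is distributed, and it satisfies
\begin{equation*}
V_j\dot h_j=g_j(\rho_0h_0-\rho_jh_j),\qquad g_j=\frac{\Lambda_j}{\sqrt{\rho_0^2-\rho_j^2}},
\end{equation*}
for $j=1,2$.

\emph{Step 2: The trajectory.} Let $\eta>0$ be small and $b_*=b-\eta$. Let $(\rho_0,\rho_1,\rho_2)$ move smoothly along the sides of the quadrilateral
\begin{equation*}
(b,a,b_*),\quad(b,b_*,b_*),\quad(b,b_*,a),\quad(a+\eta,a,a).
\end{equation*}
It waits a long time at the first vertex and moves quickly to the second, arriving at time $t_+$. It goes on to the third, waits a long time, and moves quickly to the fourth, arriving at time $t_-$. It then returns slowly to the first. The pressure $\rho_2$ rises only during this slow return, so $x_2<0$. The other signs in \eqref{eq:roles} hold when $\Lambda$ is large and $\nu\le1$. We show that the parameters can be chosen so that
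\begin{equation} \label{eq:mode}
h_0(t_+)/b>h_1(t_-)/a .
\end{equation}

Fix the trajectory and $\Lambda$, and let $\nu\to0$. The normalization bounds $h_1$ and $h_2$. Moreover,
\begin{equation*}
\nu\dot h_0=-(g_1+g_2)\rho_0h_0+g_1\rho_1h_1+g_2\rho_2h_2 .
\end{equation*}
Evaluating this at a maximum of $h_0$ bounds $h_0$. Thus $h_1$ and $h_2$ are uniformly Lipschitz, and the same equation shows that $\rho_0h_0$ is within $O(\nu)$ of $(g_1\rho_1h_1+g_2\rho_2h_2)/(g_1+g_2)$. In the limit, $h_2=1-h_1/2$ and
\begin{equation*}
\dot h_1=\frac{g_1g_2}{g_1+g_2}\big(\rho_2-(\rho_1+\rho_2/2)h_1\big).
\end{equation*}
Now let $\Lambda\to\infty$. The prefactor tends to $g_2$, and $\rho_0h_0-\rho_1h_1\to0$.

For given $a$, $b$, and $\eta$, the coefficient $g_2$ lies between positive constants that do not depend on the timing. A long wait therefore brings $h_1$ close to $2\rho_2/(2\rho_1+\rho_2)$, and a quick move changes it little. With $\eta$ small, the two sides of \eqref{eq:mode} are thus as close as we wish to
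\begin{equation*}
\frac{2}{2a+b}\qquad\text{and}\qquad\frac{2}{a+2b},
\end{equation*}
and the first is larger. We fix $\eta$, the trajectory, $\Lambda$, and $\nu$, in this order, so that \eqref{eq:roles} and \eqref{eq:mode} hold.

\emph{Step 3: Curtailment is infeasible.} We claim that for all $s<1$ near $1$, \eqref{eq:tanks} has no periodic solution in $[a,b]$ with injections $sx$. Otherwise, division by $s$ gives periodic solutions $\rho^s$ in $[a/s,b/s]$ with injections $x$, along a sequence $s\to1$. By compactness and Step 1, $\rho^s\to\rho$. Also,
\begin{equation*}
\frac{(\rho^s-\rho)_0(t_+)}{b}\le\frac1s-1\le\frac{(\rho^s-\rho)_1(t_-)}{a}.
\end{equation*}
So $\rho^s-\rho$ is positive. After normalization it converges to $h$, by continuity of the Perron vector. This contradicts \eqref{eq:mode}.

\emph{Step 4: From tanks to pipes.} Replace tank $i$ by a wide pipe with $A=V_i$ and $\beta=\eps$. Replace link $j$ by a narrow pipe with $A=\eps$ and $\beta=\Lambda_j^{-2}$. All five pipes have unit length, and each participant is attached to an end of its wide pipe.

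Consider periodic solutions of the extended equations as $\eps\to0$. Suppose that their mean pressures are bounded and that their step injections converge uniformly with bounded variation. By Lemma~\ref{lem:flow}(d) and \eqref{eq:osc}, the pressures are bounded and vary by $O(\eps^{1/3})$ along each wide pipe. In a narrow pipe, $\iint\phi_z^2=\eps\iint A\rho_t^2=O(\eps)$. By the mean value theorem, the flow at some point of this pipe equals the value $\phi_j$ that \eqref{eq:tanks} assigns to its end pressures. The end flows therefore differ from $\phi_j$ by $o(1)$ in $L^2(0,T)$. Integrating the mass balance over the wide pipes, we conclude that a subsequence converges uniformly on them to a periodic solution of \eqref{eq:tanks}.

Let $\rho^\delta=(1-\delta)\rho+\delta(a+b)/2$. Its injections $x^\delta$ tend to $x$ in $C^1$ as $\delta\to0$. Let $x^{\delta,N}$ be their averages over the $N$ periods, and fix $s$ as in Step 3. By the convergence just proved, $sx^{\delta,N}$ is infeasible on the five pipes whenever $\delta$, $\eps$, and $1/N$ are all small.

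Fix such a $\delta>0$, and let $\eps$ and $1/N$ tend to zero. By Step 1, periodic solutions with schedule $x^{\delta,N}$ and the initial mean pressure of $\rho^\delta$ converge to $\rho^\delta$, which lies strictly between the limits. By Lemma~\ref{lem:flow}(c), $x^{\delta,N}$ is then feasible.

Lemma~\ref{lem:converse}(a) now gives a regular market with $\rev<0$ whose optimal schedule is within $(1-s)/N$ of the segment from $sx^{\delta,N}$ to $x^{\delta,N}$. Repeat the construction with $s\to1$ and $\delta,\eps,1/N\to0$. The optimal schedules have bounded variation and converge uniformly to $x$. Their pressures converge to the only periodic solution of \eqref{eq:tanks} in $[a,b]$, which is $\rho$.
\end{proof}

\section{Conclusions} \label{sec:conc}

The revenue guarantee for steady gas flow does not extend to markets that trade line pack. It fails at a unique global optimum with strictly convex bids, so neither a better solver nor another choice of supporting prices can restore it. Two remedies are available. The operator can charge for the minimum pressure at its full marginal value, which is sufficient on every network and cannot be uniformly discounted. Alternatively, it can control the branches so that each zone carries one-way series flow, in which case nodal prices alone cover the cost of compression.

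These results concern the friction-dominated model used to clear the market. The rapid pulses of Theorem~\ref{thm:failure} are admitted by that model, although gas inertia would matter for them physically. Theorem~\ref{thm:branch} does not use such pulses. We have not estimated the number of periods needed in either construction, and the size of the deficit on existing pipelines with hourly trading remains to be determined.

\begin{thebibliography}{99}

\bibitem{hogan} W.~W. Hogan, ``Contract networks for electric power transmission,'' \emph{J. Regul. Econ.}, vol.~4, pp.~211--242, 1992.

\bibitem{munoz} D.~Mu\~noz-\'Alvarez and E.~Bitar, ``Financial storage rights in electric power networks,'' arXiv:1410.7822.

\bibitem{lesieutre} B.~C. Lesieutre and I.~A. Hiskens, ``Convexity of the set of feasible injections and revenue adequacy in FTR markets,'' \emph{IEEE Trans. Power Syst.}, vol.~20, no.~4, pp.~1790--1798, 2005.

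\bibitem{ndrio} M.~Ndrio, A.~Winnicki, and S.~Bose, ``Pricing economic dispatch with AC power flow via local multipliers and conic relaxation,'' arXiv:1910.10673.

\bibitem{rudkevich} A.~M. Rudkevich and A.~Zlotnik, ``Locational marginal pricing of natural gas subject to engineering constraints,'' in \emph{Proc. 50th Hawaii Int. Conf. System Sciences}, 2017.

\bibitem{source} S.~Misra, M.~Vuffray, A.~Zlotnik, and A.~M. Rudkevich, ``General revenue adequacy conditions for energy transport networks,'' arXiv:2605.21620, 2026.

\bibitem{zlotnik} A.~Zlotnik, K.~Sundar, A.~M. Rudkevich, A.~Beylin, and X.~Li, ``Optimal control for scheduling and pricing intra-day natural gas transport on pipeline networks,'' arXiv:1912.02895.

\bibitem{dvorkin} V.~Dvorkin, A.~Ratha, P.~Pinson, and J.~Kazempour, ``Stochastic control and pricing for natural gas networks,'' arXiv:2010.03283.

\bibitem{zheng} X.~Zheng, Y.~Xu, Z.~Li, and H.~Chen, ``Co-optimisation and settlement of power-gas coupled system in day-ahead market under multiple uncertainties,'' arXiv:2011.07320.

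\bibitem{alt} H.~W. Alt and S.~Luckhaus, ``Quasilinear elliptic-parabolic differential equations,'' \emph{Math. Z.}, vol.~183, pp.~311--341, 1983.

\bibitem{otto} F.~Otto, ``$L^1$-contraction and uniqueness for quasilinear elliptic-parabolic equations,'' \emph{J. Differential Equations}, vol.~131, pp.~20--38, 1996.

\bibitem{monotone} S.~Misra, M.~Vuffray, and A.~Zlotnik, ``Monotonicity properties of physical network flows and application to robust optimal allocation,'' arXiv:2007.10271.

\bibitem{egger} H.~Egger and J.~Giesselmann, ``Regularity and long time behavior of a doubly nonlinear parabolic problem and its discretization,'' arXiv:2305.18886.

\bibitem{mazon} J.~M. Maz\'on and J.~Toledo, ``Doubly nonlinear diffusion equations on metric graphs,'' arXiv:2604.12589, 2026.

\bibitem{brezis} H.~Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.

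\bibitem{kras} M.~A. Krasnosel'skii, ``Sur un crit\`ere pour qu'un domaine soit \'etoil\'e,'' \emph{Mat. Sbornik}, vol.~19, pp.~309--310, 1946.

\bibitem{vazquez} J.~L. V\'azquez, \emph{The Porous Medium Equation: Mathematical Theory}. Oxford University Press, 2007.

\bibitem{singh} M.~K. Singh and V.~Kekatos, ``Natural gas flow solvers using convex relaxation,'' arXiv:1906.01711.

\end{thebibliography}

\end{document}
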